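# A Tight Lower Bound for Deterministic Newton-Type Methods on Sparse Regularized Quadratic Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the minimization of a convex quadratic with Hessian $M\preceq LI$ plus the penalty $\lambda\|x\|_q^q$, $0\le q<1$. The proximal dogleg methods PDOM and PDOME seek to outperform the proximal gradient method by inverting $M$ once. We bound the gain from this and from much stronger operations. In one call, an algorithm may solve exactly a linear system with $M+D$ on any subspace, for any symmetric $D$, or minimize exactly the quadratic plus any convex function. We prove that, in polynomially large dimension, every deterministic algorithm needs $\Omega(L\Delta/(\epsilon+L\tau)^2)$ calls to find an $\epsilon$-stationary point, even when $M$ has bounded condition number. Here $\Delta$ bounds the optimality gap at the origin, $\tau$ is the jump of the thresholding operator with step size $\eta\le 1/L$, and the constants depend on $q$ and $\eta L$. For $\eta<1/L$ and $\epsilon>0$, the bound is attained from the origin without any inversion. For $q=0$ it is also attained from any starting point with one inversion of a principal submatrix. The main tool is a simulation theorem: a whole sequence of exact calls can be reproduced, for a single matrix within $\delta L$ of $M$, with $O(1/\delta)$ matrix–vector products per call when the condition number is bounded.

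## 1 Introduction

We consider the sparse regularized quadratic problem

$$\min_{x\in\mathbb R^n}Q(x):=s(x)+r(x),\qquad s(x)=\tfrac12x^TMx-b^Tx,\qquad r(x)=\lambda\sum_{i=1}^n|x_i|^q, \tag{1}$$

where $0\prec M\preceq LI$, $\lambda>0$, $0\le q<1$ and $0^0:=0$. The cases $q=0$ and $q=1/2$ are standard models of sparse recovery [3, 4]. Global minimization is NP-hard [5], so algorithms aim at approximate fixed points of the proximal gradient (PG) map. We ask how much second-order information can shorten this search.

**Table 1.** Cost of finding an $\epsilon$-stationary point for fixed $q$ and $\eta L<1$. Here $\Delta$ bounds the initial gap, $N^\star=L\Delta/(\epsilon+L\tau)^2$, and $\zeta$ is the momentum of PDOME.

| Algorithm | Access to $M$ | Setting | Calls |
|---|---|---|---|
| PG | products | any start | $O(1+L\Delta/\epsilon^2)$ |
| PDOM, PDOME (Section 4) | products, $M^{-1}$ | worst start, $q=0$ | $\Omega((1-\zeta)L\Delta/\epsilon^2)$ |
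| PG, storing columns when cheaper | products | origin | $O(1+N^\star)$ |
| Algorithm 1 | products, one inverse $M_{SS}^{-1}$ | any start, $q=0$ | $O(1+\Delta/\lambda)$ |
| **Any deterministic method (Theorem 3.1)** | **all linear and convex solves** | origin, large $n$ | $\Omega(N^\star)$ |

The PG method uses one product with $M$ per iteration, and its support changes only finitely often [6]. Many alternatives take more expensive steps in the hope of taking fewer. Pursuit methods solve a linear system on the current support [7], and reweighted least squares solves one with a diagonal shift [8]. Reweighted $\ell_1$ and multi-stage methods solve a convex problem at every stage [9, 10].

PDOM, due to Zhou and Dai [2], mixes the gradient and Newton directions using a stored inverse of $M$. Zhao, Wang, Ding and Peng [1] add extrapolation, obtaining sPDOME and PDOME, and state rates for PDOME under the Kurdyka–Łojasiewicz (KL) property. The constants in those rates depend on the instance. Worst-case upper bounds under other notions of stationarity are given in [11, 12].

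Existing lower bounds do not settle the question. Those for linear equations and convex quadratics [13, 14] count products, and one linear solve defeats their instances. Those for smooth nonconvex minimization [15, 16, 17] hide a general nonquadratic function, whereas the nonquadratic part of (1) is known in advance. We know of no earlier lower bound for (1) against algorithms with exact linear or convex solves. The difficulty is that one solve reaches the whole of a hidden chain, so the usual argument that each call reveals one link fails.

The contributions are as follows.

- We prove the lower bound $\Omega(N^\star)$ for deterministic algorithms, in polynomially large dimension and with bounded condition number. A different matrix may be inverted in every call, and it may be indefinite or arbitrarily ill conditioned.
- We show that exact solves can be simulated by products on one nearby matrix. The perturbations caused by successive calls do not accumulate.
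- We show that the bound is attained when $\eta L<1$, from the origin for all $q$ and from any start for $q=0$. An example shows that PDOME can exceed it by an unbounded factor.

Several ingredients are classical. The resisting oracle follows Nemirovsky [13]. Absorbing a residual into a symmetric perturbation is standard backward error analysis [18], and backward error rates that do not depend on the condition number are studied for a single system in [19]. The hard instance uses front propagation in a discrete bistable medium, as in [20]. The upper bounds combine the ideas of [6, 7] with Schur complement updating [21], and are included to establish tightness.

Section 2 fixes the model. Section 3 proves the lower and upper bounds, Section 4 gives the example for PDOME, and Section 5 concludes.

## 2 Preliminaries

The symbol $\|\cdot\|$ denotes the Euclidean norm or the operator norm, and $\|x\|_B^2=x^TBx$ for $B\succeq0$. For an index set $S$, the vector $x_S$ is $x$ with the entries outside $S$ set to zero, and $\mathbf 1_S$ is the indicator vector. The coordinate vectors are $e_i$. We fix a step size $0<\eta\le1/L$ and put

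$$\tau=\bigl(2\eta\lambda(1-q)\bigr)^{1/(2-q)}.$$

**Definition 2.1** (Stationarity). A point $x$ is *$\epsilon$-stationary* if there is $u$ with $\|u\|\le\epsilon$ and $x\in\operatorname{prox}_{\eta r}(x-\eta\nabla s(x)+\eta u)$. Equivalently, with $\pi=u-\nabla s(x)$,

$$r(x')\ge r(x)+\langle\pi,x'-x\rangle-\tfrac1{2\eta}\|x'-x\|^2\quad\text{for all }x'. \tag{2}$$

For $\epsilon=0$ these are the fixed points of PG. They include all global minimizers, because $M\preceq I/\eta$. Condition (2) implies $u\in\partial Q(x)$, and it is preserved when $\eta$ decreases. The inclusion $0\in\partial Q(x)$ alone is too weak a target, since it always holds at the origin.

**Lemma 2.1.** *If (2) holds, then $x_i\pi_i\ge0$ and $|\pi_i|\le\lambda\tau^{q-1}+\tau/(2\eta)$ for all $i$. If $x_i\ne0$, then $|x_i|\ge\tau$ and $|\pi_i|=q\lambda|x_i|^{q-1}$.*

*Proof.* Vary only the $i$th coordinate in (2). If $x_i\neq0$, differentiation gives $\pi_i=q\lambda|x_i|^{q-1}\operatorname{sign}x_i$. The choice $x_i'=0$ then gives $(1-q)\lambda|x_i|^q\le x_i^2/(2\eta)$, that is, $|x_i|\ge\tau$. If $x_i=0$, choose $x'_i=\pm\tau$. ∎

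### 2.1 The Oracle Model

An algorithm knows $n,b,L,\lambda,q,\eta,\epsilon,\Delta$, and its own computation is free. It learns about $M$ only through calls.

**Definition 2.2** (Calls). A *call* is one of the following.

1. *Product.* Given $x$, the oracle returns $Mx$.
2. *Linear solve.* Given a subspace $\mathcal S$, a symmetric matrix $D$ and a vector $z$, it returns $Mx$ and some $x\in\mathcal S$ with $(M+D)x-z\perp\mathcal S$, or reports that no such $x$ exists.
3. *Convex solve.* Given a proper closed convex function $g$, it returns $Mx$ and the minimizer $x$ of $\frac12x^TMx+g(x)$.

When a singular system has several solutions, the oracle may return any of them.

A Newton step for (1) on any support is one call. So is an exact weighted Lasso solve, or the scaled proximal operator of any convex function in the metric $M$. The oracle does not supply eigenvalues or explicit matrix factors.

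### 2.2 Proximal Dogleg Methods in This Model

Let $\gamma\in(0,1)$, $\zeta\in[0,1)$ and $x^{-1}=x^0$. The methods of [1, 2] set $y^k=x^k+\zeta(x^k-x^{k-1})$, select $\mu\in[1,2]$ by a line search, and form

$$d=-\bigl((2-\mu)\eta I+(\mu-1)M^{-1}\bigr)\nabla s(y^k),\qquad \eta_\mu=-\frac{\|d\|^2}{\langle\nabla s(y^k),d\rangle}.$$

The next iterate is whichever of

$$\operatorname{prox}_{\gamma\eta_\mu r}(y^k+\gamma d),\qquad \operatorname{prox}_{\eta r}\bigl(y^k-\eta\nabla s(y^k)\bigr) \tag{3}$$

has the smaller objective value. Each gradient, Newton direction or value of $s$ costs one call.

The number $\eta_\mu$ is a weighted mean of the eigenvalues of $(2-\mu)\eta I+(\mu-1)M^{-1}$, so $\eta\le\eta_\mu\le1/\lambda_{\min}(M)$. The stopping rule in [1] tests the subgradient supplied by the proximal step. If its norm is at most $\epsilon$, the iterate is therefore $\epsilon$-stationary for the step size $\gamma\eta$.

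## 3 Main Results

Throughout, $N^\star=L\Delta/(\epsilon+L\tau)^2$.

**Theorem 3.1.** *There is a constant $C$, depending only on $q\in[0,1)$ and $\eta L\in(0,1]$, with the following property. Let $\epsilon\ge0$, $N^\star\ge C$ and $n\ge C(\Delta/(L\tau^2))^9$. For every deterministic algorithm making at most $N^\star/C$ calls, there is an instance of (1) with*

$$(L/C)I\preceq M\preceq LI,\qquad Q(0)-\min Q\le\Delta,$$

*and a sequence of correct oracle answers, for which the output is not $\epsilon$-stationary.*

Subsection 3.1 replaces solves by products at the price of perturbing the matrix. Subsection 3.2 constructs an instance that tolerates these perturbations, and Subsection 3.3 combines the two.

### 3.1 Simulating Solves by Products

**Lemma 3.1.** *For every odd $k$ there are polynomials $p_+,p_-$ of degree at most $2k-2$ such that*

$$\sum_\pm\bigl(tp_\pm(t)-1\bigr)^2\le\frac5{k^2}\sum_\pm p_\pm(t)^2\qquad(|t|\le1).$$

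*Proof.* Let $\psi(t)=(\mathsf T_k(t)/(kt))^2$, where $\mathsf T_k$ is the Chebyshev polynomial. Since $|\mathsf T_k(\sin\phi)|=|\sin k\phi|$, the polynomial $\psi$ satisfies $\psi(0)=1$ and $0\le\psi(t)\le\min\{1,(kt)^{-2}\}$.

Put $p_1=(1-\psi)/t$, $p_2=k\psi$ and $p_\pm=p_1\pm p_2$. By the parallelogram law, the claim is

$$(1+k^2t^2)\psi^2\le5k^{-2}(p_1^2+p_2^2).$$

If $|kt|\le2$, the left side is at most $5\psi^2=5k^{-2}p_2^2$. If $|kt|>2$, it is at most $5/(4k^2t^2)$, while $p_1^2\ge9/(16t^2)$. ∎

**Lemma 3.2.** *Let $0<\delta,\alpha\le1$. Let $A$ be a symmetric matrix whose action on a subspace $\mathcal K$ is known. Let $P$ be the orthogonal projector onto $\mathcal K^\perp$, and suppose $0\preceq PAP\preceq P$. Consider one call, and if it is a convex solve, suppose also that $A\succeq\alpha I$. Using only products with $A$, one can deterministically compute:*

*(i) a symmetric matrix $E=PEP$ with $\operatorname{rank}E\le2$ and $\|E\|\le\delta$;*

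*(ii) an answer that is correct for every symmetric matrix (positive definite, for a convex solve) that agrees with $A+E$ on $\mathcal K$ and on the vectors just multiplied.*

*A linear solve takes at most $700/\delta$ products, and a convex solve at most $700\alpha^{-3/2}/\delta$.*

*Proof.* A product is answered directly, with $E=0$. For the other calls, note that $A-PAP$ is known. Apart from one case of an inconsistent system, we will find $x$ and $e\in\mathcal K^\perp$ such that

$$\|e\|\le\delta\|Px\| \tag{4}$$

and $(x,Ax+e)$ satisfies the condition that the call imposes on $(x,Mx)$.

This suffices. If $e=0$, take $E=0$. Otherwise, on $\operatorname{span}\{Px,e\}$ let $E$ be $\|e\|/\|Px\|$ times a symmetric orthogonal map taking $Px/\|Px\|$ to $e/\|e\|$, and extend it by zero. Then (i) holds and $Ex=e$. Including $x$ among the multiplied vectors gives (ii).

*Linear solve.* The subspace

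$$\mathcal N=\{v\in\mathcal S\cap\mathcal K:(A+D)v\perp\mathcal S\}$$

is known. If $z\not\perp\mathcal N$, there is no solution for any symmetric matrix agreeing with $A$ on $\mathcal K$. We report this and take $E=0$. Otherwise the equations tested against $\mathcal N$ hold automatically. We may then replace $\mathcal S$ by $\mathcal S\cap\mathcal N^\perp$, after which $\mathcal N=\{0\}$.

Let $A_0=A-PAP+D$. The compression of $A_0-\mathrm iP$ to the complexification of $\mathcal S$ is nonsingular. Indeed, for a null vector $v$, the imaginary part of $v^*(A_0-\mathrm iP)v=0$ gives $Pv=0$, and then the real and imaginary parts of $v$ lie in $\mathcal N$. Since the determinant is a polynomial in the shift, the compression of $A_0-\sigma P$ is nonsingular for some $\sigma\in[1,2]$. Let $R$ be its inverse, extended by zero on $\mathcal S^\perp$.

Define $a_0=PRz$, and regard $G_0=PRP$ as an operator on $\mathcal K^\perp$. It may have a very large norm, so we first reparametrize. Let $\Pi$ be its spectral projector for the eigenvalues of modulus greater than $2$, and set, on $\mathcal K^\perp$,

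$$G=G_0(I-\Pi G_0)^{-1},\qquad a=a_0+G\Pi a_0,\qquad W=PAP+\sigma I+\Pi,\qquad U=I+GW.$$

Both $G$ and $a$ are known. The operator $G$ is symmetric with $\|G\|\le2$, since $|t/(1-t)|\le2$ for $|t|>2$. Also $I\preceq W\preceq4I$.

For any $w\in\mathcal K^\perp$, put

$$f=(I-\Pi G_0)^{-1}(Ww-\Pi a_0),\qquad x=R(z-f).$$

Then $Px=a_0-G_0f=a-GWw$ and $f=Ww-\Pi Px$. By the definition of $R$, we have $x\in\mathcal S$ and $(A_0-\sigma P)x+f-z\perp\mathcal S$. This says that $(A+D)x+e-z\perp\mathcal S$, where

$$e=f-(PAP+\sigma P)x=W(Uw-a),\qquad Px=w-(Uw-a). \tag{5}$$

The operator $U$ is self-adjoint in the $W$-inner product, with norm at most $9$. Let $k$ be the least odd integer with $k\ge336/\delta$, and let $w_\pm=\frac19p_\pm(U/9)a$. By Lemma 3.1 and the spectral theorem, one of these vectors satisfies $\|Uw-a\|_W\le9\sqrt5\,k^{-1}\|w\|_W$, and hence

$$\|Uw-a\|\le42k^{-1}\|w\|\le\tfrac\delta8\|w\|.$$

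Choose a sign for which the last bound holds. By (5), $\|e\|\le\delta\|w\|/2$ and $\|Px\|\ge\|w\|/2$, which proves (4). Computing $U^ja$ for $j\le2k-1$, and then $Ax$, takes at most $2k\le700/\delta$ products.

*Convex solve.* Let $B=P-PAP$. Then $0\preceq B\preceq P$, and $A+B$ is known. Starting from $x_0=0$, compute

$$x_{j+1}=\arg\min_x\ \tfrac12x^T(A+B)x-\langle Bx_j,x\rangle+g(x).$$

Each step needs only the product $Ax_j$. Let $x^*$ minimize $\frac12x^TAx+g(x)$, and put $d_j=x_j-x^*$. Monotonicity of $\partial g$ gives

$$\alpha\|d_{j+1}\|^2+\|d_{j+1}\|_B^2\le\|d_j\|_B\|d_{j+1}\|_B.$$

It follows that $\|d_j\|_B\le(1+\alpha)^{-j}\|Px^*\|$ and $\sqrt\alpha\|d_{j+1}\|\le\|d_j\|_B$.

For $j=\lceil4\alpha^{-3/2}/\delta\rceil$, the inequality $(1+\alpha)^j\ge\alpha j$ yields $\|d_j\|_B\le\frac14\delta\sqrt\alpha\|Px^*\|$. Take $x=x_{j+1}$ and $e=B(x_{j+1}-x_j)$. Then $0\in Ax+e+\partial g(x)$, while $\|e\|\le\frac\delta2\|Px^*\|$ and $\|Px\|\ge\frac34\|Px^*\|$. This proves (4), using $j+1$ products. ∎

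**Theorem 3.2** (Simulation). *Let $2\alpha I\preceq M\preceq I$ and $0<\delta\le\alpha$, and let a deterministic algorithm make $N$ calls. With at most $N(700\alpha^{-3/2}/\delta+2)$ products with $M$, one can produce a run of the algorithm in which all answers are exactly correct for one symmetric matrix $\widetilde M$ with $\|\widetilde M-M\|\le\delta$.*

*If there are no convex solves, then $N(700/\delta+2)$ products suffice, for any $0\preceq M\preceq I$ and $0<\delta\le1$.*

*Proof.* For the $j$th call, apply Lemma 3.2 to $A=M+E_1+\dots+E_{j-1}$, with $\mathcal K$ the span of all vectors multiplied so far. Call the resulting perturbation $E_j$, and then multiply a basis of its range.

The symmetric matrices $E_j$ have mutually orthogonal ranges, so every partial sum has norm at most $\delta$. Thus $PAP=PMP$ at every stage, and $A\succeq\alpha I$ under the first set of assumptions. The lemma therefore applies. Each $E_j$ vanishes on all vectors multiplied before call $j$, so all answers are correct for $\widetilde M=M+\sum_jE_j$. ∎

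The proof remains valid if additional vectors are multiplied between calls. We will use this freedom to control where the perturbations act.

### 3.2 The Hard Instance

Replacing $Q(x)$ by $Q(\sigma x)/(L\sigma^2)$ with $\sigma=\tau/4$ replaces $\epsilon$ by $\epsilon/(L\sigma)$ and $\Delta$ by $\Delta/(L\sigma^2)$. It preserves $\eta L$, $N^\star$ and $\Delta/(L\tau^2)$. We may therefore assume $L=1$ and $\tau=4$.

By Lemma 2.1, there are $H,V\ge1$, depending only on $q$ and $\eta$, such that (2) implies

$$|\pi_i|\le H,\qquad x_i\pi_i\ge0,\qquad x_i\ne0\Rightarrow\tfrac12|x_i|+|\pi_i|\ge2,\qquad |x_i|\ge V\Rightarrow|\pi_i|\le\tfrac18. \tag{6}$$

Define the constants

$$Z=V+8H(1+4H),\qquad \omega=\frac1{7Z+8H},\qquad c=\frac1{4\cosh\omega},$$

$$\nu=\tfrac12-2c,\qquad Y=\frac1{2\nu},\qquad F=H+\frac{Y+Z}2.$$

Note that $\frac18\le c<\frac14$ and $0<\nu\le\omega^2/4$.

Let $G_1,\dots,G_T$ be disjoint sets of $m$ indices each. Put $\mathcal G=\bigcup_lG_l$ and $h_l=\mathbf 1_{G_l}/\sqrt m$, and define

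$$M_\star=\tfrac12I-c\sum_{l=1}^{T-1}\bigl(h_lh_{l+1}^T+h_{l+1}h_l^T\bigr),\qquad b=\mathbf 1+F\mathbf 1_{G_1}. \tag{7}$$

Then $\nu I\preceq M_\star\preceq(1-\nu)I$. The vector $b$ reveals only $G_1$. Its constant part is too small to activate an uncoupled coordinate, but the next lemma shows that it drives the support along the entire chain.

**Lemma 3.3.** *Suppose that $(x,\pi)$ satisfies (6) and*

$$M_\star x+\pi=b+\xi, \tag{8}$$

*where $\|\xi_{G_l}\|\le\sqrt m/4$ for every $l$. Then $\langle h_T,x\rangle\ge\sqrt m$.*

*Proof.* Let $y_l,\bar\pi_l,\bar\xi_l$ be the means of $x,\pi,\xi$ over $G_l$, and put $y_0=y_{T+1}=0$. Averaging (8) gives

$$(\Lambda y)_l:=\tfrac12y_l-c(y_{l-1}+y_{l+1})=1+F\,1_{\{l=1\}}-\bar\pi_l+\bar\xi_l.$$

For $i\in G_l$ we also have $x_i-y_l=2(\xi_i-\bar\xi_l)-2(\pi_i-\bar\pi_l)$. Hence the mean of $|x_i-y_l|$ is at most $1+4H$. If $|y_l|\ge Z$, Markov's inequality shows that at most a fraction $1/(8H)$ of $G_l$ has $|x_i|<V$, and so $|\bar\pi_l|\le\frac14$. Thus

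$$(\Lambda y)_l\ge F\,1_{\{l=1\}}-H\ \text{ for all } l,\qquad (\Lambda y)_l\ge\tfrac12\ \text{ if }|y_l|\ge Z. \tag{9}$$

At a negative minimum of $y$ one has $(\Lambda y)_l\le\nu y_l<0$. Therefore $y_l>-Z$ for all $l$. The first inequality in (9) now gives $y_1\ge Y\ge Z$.

Suppose that $l\in\{2,\dots,T\}$ is the first index with $y_l<Z$. For $1\le j\le l$, put

$$v_j=y_j-Y+(Y+Z)e^{-\omega(l-j)}.$$

Then $v_1,v_l\ge0$. Since $\Lambda$ annihilates the sequence $e^{\omega j}$ and $\nu Y=\frac12$, (9) gives $(\Lambda v)_j\ge0$ for $1<j<l$. Hence $v$ has no negative minimum. In particular $v_{l-1}\ge0$, so

$$y_{l-1}\ge Y(1-e^{-\omega})-Z\ge\frac2{\omega^2}\cdot\frac\omega2-Z=6Z+8H.$$

But (9) at the index $l$ gives $cy_{l-1}\le Z/2+cZ+H$, and so $y_{l-1}\le5Z+8H$. This is a contradiction. Therefore $y_T\ge Z\ge1$. ∎

An arbitrary perturbation of norm $\delta$ could place an error of order $\delta\sqrt{mT}$ on one group and stop the propagation. The next lemma shows that a localized perturbation cannot do so. Put

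$$C_1=1+F+H,\qquad C_2=2(C_1+1)/\nu,\qquad C_3=(1+F)C_2^2,\qquad \alpha=\nu/4.$$

Choose $\delta>0$ so small that

$$J:=\lfloor700\alpha^{-3/2}/\delta\rfloor+1\quad\text{satisfies}\quad\delta\sqrt J\le\frac{\nu}{40C_1}. \tag{10}$$

Such a choice exists because the cost in Lemma 3.2 is $o(\delta^{-2})$. It implies $\delta\le\nu/40\le1/160$. None of these constants depends on $m$ or $T$. Finally, let

$$\theta=\frac{\delta}{C_2^2\sqrt m\,T^2}.$$

**Lemma 3.4.** *Let $\widetilde M=M_\star+E_0+\sum_{j=1}^NE_j$, where $N\le T$ and all terms are symmetric. For $j\ge1$ let $\mathcal H_j=\{i:\|E_je_i\|>\theta\}$. Suppose that:*

*(a) $\|E_0\|\le T\theta$, $\|E_j\|\le\delta$ for $j\ge1$, and $\|\sum_{j\ge1}E_j\|\le\delta$;*

*(b) the sets $\mathcal H_j$ are disjoint, and $\mathcal H_j$ meets $G_l$ only if $(j-1)J<l\le jJ$.*

*Then $\frac\nu2I\preceq\widetilde M\preceq I$, and the instance $(\widetilde M,b)$ has $Q(0)-\min Q\le C_3mT$. If $\epsilon\le\sqrt m/20$, each of its $\epsilon$-stationary points satisfies*

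$$\|x\|^2\le C_2^2mT,\qquad|\operatorname{supp}x|\le C_2^2mT,\qquad\langle h_T,x\rangle\ge\sqrt m.$$

*Proof.* The spectral bounds follow from $\|\widetilde M-M_\star\|\le2\delta$. An $\epsilon$-stationary point satisfies (8) with $\xi=u-(\widetilde M-M_\star)x$, so $\|\xi\|\le\epsilon+2\delta\|x\|$.

*Global bounds.* If $i\notin\mathcal G$ and $x_i\ne0$, then $|1+\xi_i|=\frac12|x_i|+|\pi_i|\ge2$ by (6) and (8). Hence

$$|\xi_i|\ge\max\{1,|x_i|/4\}\qquad(i\in\operatorname{supp}x\setminus\mathcal G). \tag{11}$$

The matrix $M_\star$ does not couple $\mathcal G$ to its complement, so (8) also gives $\nu\|x_{\mathcal G}\|\le C_1\sqrt{mT}+\|\xi\|$. Using (11) and $\nu\le\frac14$, we get

$$\nu\|x\|\le C_1\sqrt{mT}+2\epsilon+4\delta\|x\|.$$

Thus $\|x\|\le C_2\sqrt{mT}$ and $\|\xi\|\le\frac12C_2\sqrt{mT}$. By (11), the set $\mathcal I=\mathcal G\cup\operatorname{supp}x$ has at most $mT+\|\xi\|^2\le C_2^2mT$ elements.

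These bounds apply to a global minimizer $x^*$. Dropping the nonnegative terms of $Q(x^*)$ gives

$$Q(0)-Q(x^*)\le b^Tx^*\le(1+F)\|x^*\|_1\le C_3mT.$$

*Bounds on each group.* Let $\Pi_j$ be the coordinate projector onto $\mathcal H_j$, and put $E_j^\circ=\Pi_jE_j\Pi_j$. Then

$$E_j-E_j^\circ=E_j(I-\Pi_j)+(I-\Pi_j)E_j\Pi_j.$$

The columns of $E_j$ outside $\mathcal H_j$ have norm at most $\theta$. So the principal submatrix of $E_j-E_j^\circ$ on $\mathcal I$ has norm at most $2\theta\sqrt{|\mathcal I|}$. Writing $\xi=\xi'-\sum_{j\ge1}E_j^\circ x$, we obtain

$$\|\xi'_{\mathcal I}\|\le\epsilon+3T\theta\sqrt{|\mathcal I|}\,\|x\|\le\epsilon+3\delta\sqrt m\le\sqrt m/10.$$

Let $X=\max_l\|x_{G_l}\|/\sqrt m$ and $\beta=\max_l\|\xi_{G_l}\|/\sqrt m$. Restricting (8) to a group that attains $X$ gives $\frac12X\le2cX+C_1+\beta$, that is,

$$\nu X\le C_1+\beta. \tag{12}$$

By (b) and (11),

$$\|x_{\mathcal H_j}\|\le\sqrt{Jm}\,X+4\|\xi_{\mathcal H_j\cap\mathcal I}\|\le\sqrt{Jm}\,X+\tfrac25\sqrt m+4\delta\|x_{\mathcal H_j}\|.$$

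Hence $\|x_{\mathcal H_j}\|\le\sqrt m(2\sqrt JX+1)$. Each group meets at most one $\mathcal H_j$, so (10) and (12) give

$$\beta\le\tfrac1{10}+\delta(2\sqrt JX+1)\le\tfrac1{10}+\delta+\frac{C_1+\beta}{20C_1}\le0.16+\frac\beta{20}.$$

Therefore $\beta<\frac14$, and Lemma 3.3 completes the proof. ∎

### 3.3 Proof of the Lower Bound

*Proof of Theorem 3.1.* With the normalization above, set

$$m=\lceil(1+20\epsilon)^2\rceil,\qquad N=\Bigl\lfloor\frac\Delta{3C_3Jm}\Bigr\rfloor,\qquad T=NJ+2.$$

Since $m\le800(\epsilon+4)^2$, taking $C\ge4800C_3J$ ensures $N\ge N^\star/C\ge1$. Then $C_3mT\le\Delta$. After enlarging $C$, the assumption on the dimension gives

$$n\ge4C_2^8\delta^{-4}m^3T^9=4mT\theta^{-4}. \tag{13}$$

Fix $G_1=\{1,\dots,m\}$, which determines $b$. By adding idle calls, assume that the algorithm makes exactly $N$ calls. We run the simulation of Theorem 3.2 and construct its matrix $M$ at the same time.

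The products are arranged in rounds $t=1,\dots,T-1$. The sets $G_1,\dots,G_t$ are fixed before round $t$ begins. Let $\mathcal K_t$ be the span of the vectors submitted in rounds $1,\dots,t$, with $\mathcal K_0=\{0\}$, and let $P_t$ project onto $\mathcal K_t^\perp$.

*The submitted vectors.* Call $j$ is simulated in rounds $(j-1)J+1,\dots,jJ-1$, with at most one product per round. This yields $E_j$, and hence $\mathcal H_j$. In round $jJ$ we submit a basis of the range of $E_j$, together with

$$\{e_i:\ i\in\mathcal H_j\cup G_1\cup\dots\cup G_{jJ}\}. \tag{14}$$

In the last round, $T-1=NJ+1$, we submit the output $\hat x$ of the algorithm.

Since $|\mathcal H_j|\le\|E_j\|_F^2/\theta^2\le\theta^{-2}$, we always have

$$\dim\mathcal K_t\le T+N(2+\theta^{-2})+mT\le3T\theta^{-2}.$$

*The products.* Start with $M^{(1)}=\frac12I$. Once the vectors of round $t$ are submitted, choose for $G_{t+1}$ any $m$ unused indices with

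$$\|(I-P_t)e_i\|\le\theta/\sqrt m. \tag{15}$$

The squares of the left sides sum to $\dim\mathcal K_t$. So at most $3mT\theta^{-4}$ indices violate (15), and (13) leaves enough choices. Set

$$M^{(t+1)}=M^{(t)}-c\,P_{t-1}\bigl(h_th_{t+1}^T+h_{t+1}h_t^T\bigr)P_{t-1},$$

and answer round $t$ using $M^{(t+1)}$. All later updates vanish on $\mathcal K_t$. Therefore every product is correct for $M:=M^{(T)}$.

By (15), $P_{t-1}$ changes each of $h_t$ and $h_{t+1}$ by at most $\theta$. Each update thus differs from the corresponding term of (7) by at most $4c\theta\le\theta$. Hence $E_0:=M-M_\star$ satisfies $\|E_0\|\le T\theta\le\delta$. The same estimate gives $2\alpha I\preceq M^{(t)}\preceq I$ at every stage, so the simulation is well defined throughout.

By Theorem 3.2, all answers given to the algorithm are correct for $\widetilde M=M+\sum_{j=1}^NE_j$, and condition (a) of Lemma 3.4 holds.

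*Condition (b).* By (14), $E_je_i=0$ if $i$ belongs to an earlier set $\mathcal H_{j'}$ or to a group $G_l$ with $l\le(j-1)J$. If $i\in G_l$ with $l>jJ$, the range of $E_j$ lies in $\mathcal K_{jJ}\subseteq\mathcal K_{l-1}$, and (15) gives $\|E_je_i\|\le\theta$. This proves (b).

*The output.* By Lemma 3.4, the instance $(\widetilde M,b)$ has the required spectrum and gap, provided $C\ge2/\nu$. Suppose that $\hat x$ were $\epsilon$-stationary. Since $\hat x\in\mathcal K_{T-1}$, Lemma 3.4 and (15) would give

$$\sqrt m\le\langle h_T,\hat x\rangle\le\theta\|\hat x\|\le\theta C_2\sqrt{mT}<\sqrt m,$$

which is impossible. ∎

**Remark 3.1.** Take $\epsilon=L\tau$ and $\Delta=4CNL\tau^2$. Then $N$ calls cannot guarantee a residual of $\sqrt{L\Delta/(4CN)}$, although the condition number is at most $C$. Consequently, a linear KL rate such as that in [1, Theorem 3.6] cannot be strengthened to a residual bound $A\sqrt{L\Delta}\,\rho^N$ with $A$ and $\rho<1$ depending only on the condition number, $q$ and the parameters of the method. For $\epsilon\le L\tau$, the group size $m$ is bounded, and the number of calls needed is at least proportional to the number of nonzero entries of any stationary point of the hard instance.

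**Remark 3.2.** The proof uses only (6), the relation $r\ge r(0)=0$, and the stationarity of global minimizers. After rescaling, these facts also hold for the capped-$\ell_1$, SCAD and MCP penalties, with $\pi\in\partial r(x)$. For each such penalty, reaching $\operatorname{dist}(0,\partial Q(x))\le\epsilon$ therefore takes $\Omega(\Delta/(1+\epsilon)^2)$ deterministic calls in large dimension, with constants depending on the penalty and $L$.

### 3.4 Matching Algorithms

For $q=0$ and an arbitrary start, the useful matrix to invert is the principal submatrix on the initial support.

**Algorithm 1** (Thresholding pursuit with one inversion).

*Input:* $x^0$. Put $S_0=\operatorname{supp}x^0$, and let $R$ denote $M_{S_0S_0}^{-1}$ padded with zeros. Compute $Rb$. For $k=0,1,\dots$:

1. For each $i\in S_k\triangle S_0$ not met before, compute $v_i=Re_i$ if $i\in S_0$, and $v_i=e_i-RMe_i$ otherwise.
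2. Let $z^k$ minimize $s$ over the vectors supported in $S_k$ that lie in the span of $Rb$ and the stored $v_i$.
3. Choose $x^{k+1}\in\operatorname{prox}_{\eta r}(z^k-\eta\nabla s(z^k))$ and put $S_{k+1}=\operatorname{supp}x^{k+1}$.
4. If $S_{k+1}=S_k$, return $z^k$.

**Theorem 3.3.** *Let $\eta L<1$, $\epsilon>0$ and $Q(x^0)-\min Q\le\Delta$.*

*(i) PG finds an $\epsilon$-stationary point with at most $2+2\Delta/(\eta\epsilon^2)$ products.*

*(ii) If $x^0=0$, it can also be implemented with at most $2\eta\Delta/((1-\eta L)\tau^2)$ products.*

*(iii) If $q=0$, Algorithm 1 returns a $0$-stationary point after at most $1+2\Delta/((1-\eta L)\lambda)$ calls.*

*Thus $O(1+N^\star)$ calls suffice if $x^0=0$, if $q=0$, or if $\epsilon\ge L\tau$.*

*Proof.* Let $B=I/\eta-M$. A PG step satisfies Definition 2.1 at $x^{k+1}$ with $u=B(x^k-x^{k+1})$. Comparing $x^{k+1}$ with $x^k$ in the proximal subproblem gives

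$$Q(x^k)-Q(x^{k+1})\ge\tfrac12\|x^{k+1}-x^k\|_B^2\ge\max\Bigl\{\frac\eta2\|u\|^2,\ \frac{1-\eta L}{2\eta}\|x^{k+1}-x^k\|^2\Bigr\}.$$

Summation proves (i). For (ii), compute and store $Me_i$ when $i$ first enters the support. No other products are needed. By Lemma 2.1, each entering index contributes at least $\tau^2$ to $\|x^{k+1}-x^k\|^2$, and summation gives the bound.

For (iii), every $x$ satisfies

$$x=Rb+R\nabla s(x)+(I-RM)x_{S_0^c}.$$

Apply this identity to the minimizer of $s$ over all vectors supported in $S_k$, whose gradient vanishes on $S_k$. It shows that this minimizer lies in the span used in step 2, so it equals $z^k$. The action of $M$ on that span is known. Hence steps 2 and 3 need no calls, and each new index costs at most two.

Let $\Phi_k=s(z^k)+\lambda|S_k|$, so that $\Phi_0\le Q(x^0)$ and $\Phi_k\ge\min Q$. In step 3, retained entries do not change, and removed entries have $|z_i^k|\le\tau$. Added entries equal $-\eta\nabla_is(z^k)$ and have modulus at least $\tau$. Using $M\preceq LI$, $\tau^2=2\eta\lambda$ and $s(z^{k+1})\le s(x^{k+1})$, we obtain

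$$\Phi_{k+1}\le\Phi_k-(1-\eta L)\lambda\,|S_k\triangle S_{k+1}|.$$

Summation bounds the total number of index changes by $\Delta/((1-\eta L)\lambda)$. At termination $x^{k+1}=z^k$, so $z^k$ is $0$-stationary. ∎

## 4 An Example for the Dogleg Methods

The bound in Theorem 3.3(iii) does not depend on $\epsilon$. The dogleg methods also invert one matrix, but they can need on the order of $\epsilon^{-2}$ iterations.

**Proposition 4.1.** *Let $q=0$ and $0<\epsilon^2\le L\Delta/13$. There are an instance of (1) and a point $x^0$ with $Q(x^0)-\min Q\le\Delta$ such that, for any choices of $\mu$ in (3), no iterate with $k\le(1-\zeta)L\Delta/(13\epsilon^2)$ is $\epsilon$-stationary for any step size.*

*Proof.* Normalize $L=1$. Put $\beta=2\sqrt\Delta$, $a=5\epsilon/\beta$ and $h=\mathbf 1/\sqrt p\in\mathbb R^p$. Write $x=(X+t,v)\in\mathbb R\times\mathbb R^p$, where first $p$ and then $X$ will be chosen large. Up to an additive constant, let

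$$s(x)=\tfrac14\|v+(\beta-at)h\|^2+\tfrac14a^2t^2,\qquad x^0=(X,0).$$

Since $a^2\le\frac12$, the Hessian is positive definite with norm at most $1$. If $a^2X^2\ge4\lambda$, then $Q\ge\lambda$ everywhere, while $Q(x^0)=\lambda+\Delta$.

On the line $v=0$, the derivative of $s$ is $a^2(t-t^*)$, where $t^*=\beta/(2a)$. Consider an extrapolated point $(X+t,0)$ with $0\le t\le t^*/2$. The Newton direction there is $(-t,-\beta h)$, and both it and the gradient step have $v$-entries of modulus at most $\beta/\sqrt p$.

The thresholds in (3) lie between $\sqrt{2\lambda\gamma\eta}$ and $\sqrt{2\lambda/\lambda_{\min}(M)}$. For large $p$ and $X$, thresholding therefore sets $v=0$ and leaves the first entry unchanged, in both candidates.

The PG candidate has $t$-coordinate $t+\eta a^2(t^*-t)\le t^*$. That of the dogleg candidate is at most $t+\gamma\eta a^2(t^*-t)$. So the PG candidate has the strictly smaller objective value and is selected. By induction,

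$$0\le t_{k+1}-t_k\le\frac{a^2t^*}{1-\zeta}$$

as long as $k+1\le(1-\zeta)/(2a^2)$, and the iterates and extrapolated points involved stay in $[0,t^*/2]$.

On that interval $|\partial_ts|\ge a\beta/4>\epsilon$. Since the first entry is nonzero, Lemma 2.1 rules out $\epsilon$-stationarity. Finally, $1/(2a^2)\ge\Delta/(13\epsilon^2)$. ∎

## 5 Conclusion

For fixed $q\in[0,1)$ and $\eta L<1$, with $\epsilon>0$, large $N^\star$ and polynomially large dimension, the deterministic complexity of finding an $\epsilon$-stationary point of (1) from the origin is

$$\Theta\!\left(\frac{L\Delta}{(\epsilon+L\tau)^2}\right).$$

This order is the same whether a call is a product, an exact Newton system or an exact convex subproblem. No deterministic choice of direction, momentum or line search in PDOME can improve it by more than a constant factor.

Two questions are not settled here. The adversary builds the matrix from the calls it observes, so the lower bound does not cover randomized algorithms. We also do not have a matching upper bound for dense starting points when $0<q<1$ and $\epsilon\ll L\tau$. The constants and the exponent in the dimension requirement have not been optimized.
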